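# Continual Release of Genomic Counts with Perfect Privacy: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study count queries on a genomic database that grows over time. A trusted server enrolls $K$ i.i.d. users with a known prior and reports the answers to $m$ fixed queries at $n$ equally spaced times. The whole sequence of reports must be exactly independent of all the users' sensitive genotypes. Any perfectly private report, even a single one, has a mean squared error above an explicit floor. We show that the optimal excess over this floor, in the worst case over priors and queries, is
$$\min\{mn,\ (m^2K)^{1/3},\ K\}$$
up to a factor polylogarithmic in $K$. For a fixed prior and fixed queries, with a report after every enrollment, the optimal excess is $\Theta(K^{1/3})$ if and only if the conditional covariance of a user's answers depends on the sensitive genotypes. If the same reports may all be computed after enrollment ends, the excess is only $O(\log^2K)$. For one pair of queries, the optimal total mean squared error is $\Theta(K)$ in the local model, $\Theta(K^{1/3})$ under continual release, and $O(\log^2K)$ under batch release.

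## I. Introduction

Biomedical databases recruit participants over many years, and the counts that they publish are refreshed as they grow. Two successive counts can reveal far more than either one, since their difference describes the newly enrolled users. Ayoz et al. [2] used such updates to reconstruct substantial parts of the genomes of new donors to a beacon.

Jiang, Seif, Tandon and Li [1] proposed answering genomic count queries with *perfect privacy*, meaning that the answer is statistically independent of the genotypes at designated sensitive locations. For one query on a static database, they gave local mechanisms and a central mechanism, and found the central one more accurate in their experiments.

A local mechanism can be used unchanged on a growing database, because each user reports once. A central mechanism cannot. Reports that are separately independent of a secret need not be jointly independent of it, and there is no privacy budget to divide among them. It is therefore unclear whether the advantage of a trusted server survives repeated publication.

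In this paper, we determine the cost of repeated publication. We assume i.i.d. users, a known prior, and queries fixed in advance. Every perfectly private report on $t$ users has mean squared error at least $t\nu$ per query, where $\nu$ is the variance of an answer that is explained by the sensitive genotypes. We study the *excess error* above this floor.

**Main Contributions:**

1) For $m$ queries and $n$ equally spaced reports, the worst-case optimal excess error is $\min\{mn,(m^2K)^{1/3},K\}$, up to a factor $O(\log^6K)$ (Theorem 4). The upper bound does not depend on the genome length or the number of sensitive locations. For $m\le K$, the cost grows linearly in $n$ until $n\approx(K/m)^{1/3}$, after which further reports are essentially free.

2) For a fixed prior and fixed queries, with $n=K$, the optimal excess is $\Theta(K^{1/3})$ exactly when the conditional covariance of the answers depends on the sensitive genotypes (Theorem 5). There is no logarithmic gap in this case.

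3) In the same setting, the excess is $O(\log^2K)$ if all $K$ reports may be computed at the end (Theorem 6). The cube root is thus the price of reporting before future users are known.

## II. Related Works

The closest work is [1], whose data model and central privacy constraint we adopt. It treats one query and one report, and its lower bound concerns local mechanisms. Ye et al. [3] release a single genome with perfect privacy by erasing positions. Perfect privacy for a single release is studied in general in [4], and independence from each record separately in [5]. Under squared error, optimal prediction subject to independence is a Wasserstein barycenter problem [6], but that formulation has no time constraint. Erdogdu and Fawaz [7] study information-theoretic leakage and distortion for the sequential release of a time series. We know of no earlier optimal error rates for running counts under perfect privacy.

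Under differential privacy (DP), running counts can be released with polylogarithmic error [8], [9]. Polynomial gaps between continual and batch release are known for other tasks [10]. Under perfect privacy, we find such a gap for counting itself.

We borrow several tools. Our Brownian representation follows Bass [11], and Gaussian approximation through the quadratic variation of an embedding martingale follows Eldan, Mikulincer and Zhai [12]. Couplings of a random walk with Brownian motion that approximately respect time are studied in [13]. The balance behind the exponent $1/3$ is related to the energy of taut strings [14]. Our reduction to isotropic data adapts the outlier removal of Dunagan and Vempala [15].

## III. Model Setup & Problem Statement

*Table I: List of symbols*

| Symbol | Meaning |
|---|---|
| $K,\ m,\ n$ | Numbers of users, queries and reports |
| $S_k,\ a_k$ | Sensitive genotypes and answer vector of user $k$ |
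| $A_t,\ Y_t$ | True and released counts after $t$ users |
| $p(s),\ \Sigma(s)$ | Mean and covariance of $a_k$ given $S_k=s$ |
| $Z_t$ | Counts centered at their conditional mean |
| $\Delta,\ \Delta^*$ | Excess error and its optimal value |
| $L$ | $\log(3K)$ |

The genomes $\mathbf X^{(1)},\dots,\mathbf X^{(K)}$ are i.i.d. with a known distribution on $\{A,T,G,C\}^N$. For a set $\mathcal S$ of sensitive locations, write $S_k=\mathbf X^{(k)}_{\mathcal S}$ and $\mathbf S=(S_1,\dots,S_K)$. Query $j$ is a pair $(\mathcal L_j,v_j)$, and the $j$-th coordinate of $a_k\in\{0,1\}^m$ indicates whether $\mathbf X^{(k)}_{\mathcal L_j}=v_j$. The true counts are $A_t=\sum_{k\le t}a_k$. Define
$$p(s)=E[a_k\mid S_k=s],\qquad \Sigma(s)=\operatorname{Cov}(a_k\mid S_k=s),\qquad \bar\Sigma=E\,\Sigma(S_1),$$
$$d_k=a_k-p(S_k),\qquad Z_t=\sum_{k\le t}d_k,\qquad \nu=\tfrac1mE|p(S_1)-Ea_1|^2 .$$

Let $n$ divide $K$ and put $\ell=K/n$. The *report times* are $\ell,2\ell,\dots,K$. A *continual mechanism* outputs $Y_t\in\mathbb R^m$ at each report time $t$, using only the first $t$ genomes and private randomness. A *batch mechanism* may use all $K$ genomes for every report.

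**Data Privacy:** As in the central mechanism of [1], we require
$$(Y_\ell,Y_{2\ell},\dots,Y_K)\ \text{ to be independent of }\ \mathbf S. \tag{1}$$

**Performance (Utility):** Put $y_t=Y_t-tEa_1$ and $e_t=y_t-Z_t$. Then $Y_t-A_t=e_t-P_t$, where $P_t=\sum_{k\le t}(p(S_k)-Ea_1)$. The vector $P_t$ is orthogonal to $y_t$ by (1), and to $Z_t$ because $E[Z_t\mid\mathbf S]=0$. Hence
$$\tfrac1mE|Y_t-A_t|^2=t\nu+\tfrac1mE|e_t|^2. \tag{2}$$
No mechanism can change the first term. We define the *excess error*
$$\Delta=\max_t\tfrac1mE|e_t|^2,$$
where $t$ ranges over the report times. Let $\Delta^*$ be its infimum over continual mechanisms satisfying (1).

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. The *bracket* $\langle M\rangle$ of a continuous martingale is its matrix of quadratic covariations. The constants $c,C>0$ are absolute and may change between occurrences. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the prior and the queries when these are fixed.

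## IV. Main Results

### A. Continual Mechanism Design

By (2), the task is to track $Z_t$ with a process whose law does not depend on $\mathbf S$. Given $\mathbf S$, the process $Z$ resembles a Brownian motion run on an irregular clock, and the clock reveals the secrets. Our mechanisms regulate this clock.

*1) Brownian representation.* A *node* $\omega=(s,\alpha)$ consists of a sensitive value $s$ and a prefix $\alpha\in\{0,1\}^{j-1}$ of the answer vector, with $j\le m$, that occur together with positive probability. Let $p_\omega$ be the conditional probability that bit $j$ equals $1$. When $0<p_\omega<1$, put
$$\phi_\omega=E[a_k\mid s,\alpha,1]-E[a_k\mid s,\alpha,0].$$
The other nodes contribute nothing and are omitted from sums. Revealing the bits in order shows that $d_k$ is the sum of $\phi_\omega\cdot(\text{bit}-p_\omega)$ over the nodes visited by user $k$.

Take a scalar Brownian motion $B$ independent of $\mathbf S$, and split each $[k-1,k]$ into $m$ equal parts. Declare bit $j$ of user $k$ to be $1$ when the increment of $B$ on part $j$ lies below its $p_\omega$-quantile, where $\omega$ is the current node. This generates $(S_k,a_k)$ with the correct law. The server reverses the procedure: on receiving $(S_k,a_k)$, it draws the increments of $B$ on $[k-1,k]$ from their conditional law.

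Let $\mathcal F_u$ be generated by $\mathbf S$ and by the paths, up to time $u$, of $B$ and any auxiliary Brownian motions. Future secrets are included in $\mathcal F_0$ only for the analysis. Let $N^\omega$ be the martingale that starts at zero, moves only on the parts where $\omega$ is visited, and there has the increments of $\Pr(\text{bit}=1\mid\mathcal F_u)$. These martingales are continuous and have zero cross-variations, and
$$Z_u=\sum_\omega\phi_\omega N^\omega_u$$
extends $Z$ to real times. The pieces belonging to different users are i.i.d.

Let $Q$ be either the bracket of $N^\omega$ over one user, with $\kappa=1/4$, or the trace of the bracket of $Z$ over one user, with $\kappa=m/4$. At any time, the conditional expectation of the remaining part of $Q$ is a conditional variance, or a sum of $m$ of them, and is at most $\kappa$. Write $Q^j$ as $j!$ times an iterated integral over ordered times, and condition successively. This gives the standard energy inequality
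$$E[Q^j\mid\mathbf S]\le j!\,\kappa^{j-1}E[Q\mid\mathbf S],\qquad\text{and hence}\qquad E[e^{Q/(2\kappa)}\mid\mathbf S]\le2. \tag{3}$$

*2) Buffer mechanism $\mathcal M_1$.* Let $r=K^{1/3}$. For a node $\omega$, let $Q_t$ be the bracket of $N^\omega$ over user $t$, and let $\sigma_\omega^2=EQ_t$. The server keeps a buffer level $x_t$ for this node, with $x_0=4$ and
$$\gamma_t=\frac4{x_{t-1}}-\frac1r,\qquad \delta_t=(1+\gamma_t)Q_t-\sigma_\omega^2,\qquad x_t=\max\{4,\ x_{t-1}+\delta_t\}. \tag{4}$$
Note that $|\gamma_t|\le1$. Put $f_t=x_t-x_{t-1}-\delta_t\ge0$.

The server builds a martingale $\tilde N^\omega$ as follows. During user $t$ it follows $\sqrt{1+\gamma_t}\,dN^\omega$. Then, on an inserted time interval, it follows an independent Brownian motion of total variance $f_t$. Its bracket after user $t$ is therefore
$$\sigma_\omega^2t+x_t-4\ \ge\ \sigma_\omega^2t .$$
Let $\beta^\omega(z)$ be the value of $\tilde N^\omega$ when its bracket first reaches $z$. The report is
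$$Y_t=tEa_1+\sum_\omega\phi_\omega\,\beta^\omega(\sigma_\omega^2t).$$
When $m=1$, we use a single buffer for $Z$ itself.

The buffer withholds about $r$ units of variance. Keeping it at that level needs gain corrections of size about $1/r$, which cost $K/r^2$ in total. The two costs balance at $r=K^{1/3}$.

*3) Padding mechanism $\mathcal M_2$.* There may be exponentially many nodes, so for large $m$ we use a different design. The server forms vectors $\xi_1,\dots,\xi_J$ as stochastic integrals of the $N^\omega$ and of auxiliary Brownian motions. The integral $\xi_j$ ends at a deterministic integer time $\tau_j$ and uses only the first $\tau_j$ users, where $\tau_1\le\dots\le\tau_J$. The integrands, given in Appendix B, ensure that the terminal bracket $V$ of the stacked vector $\xi$ satisfies
$$V\preceq\Gamma\quad\text{almost surely, for a deterministic matrix }\Gamma. \tag{5}$$
The server adds a pad $\eta$ whose law given $\mathcal F_K$ is $\mathcal N(0,\Gamma-V)$. Each $y_t$ is a fixed linear function of those $\xi_j+\eta_j$ with $\tau_j\le t$.

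**Theorem 1.** *$\mathcal M_1$, and every mechanism of the form $\mathcal M_2$, is continual and satisfies (1).*

*Proof.* In $\mathcal M_1$, the bracket has reached $\sigma_\omega^2t$ by the end of user $t$, so $Y_t$ is available then. Continue each $\tilde N^\omega$ after user $K$ by an independent Brownian motion. Knight's theorem [16, Theorem V.1.9] concerns continuous local martingales that start at zero and have divergent brackets and zero cross-variations. It states that they become independent standard Brownian motions when each is run on its own bracket. Applied conditionally on $\mathbf S$, it shows that the law of $(\beta^\omega)_\omega$ does not depend on $\mathbf S$.

In $\mathcal M_2$, the leading $j\times j$ block submatrix of $V$ is known at time $\tau_j$. So $\eta_j$ can be drawn then, from its Gaussian conditional law given $\eta_1,\dots,\eta_{j-1}$. For any vector $\theta$, the variable $\exp(i\theta^T\xi+\frac12\theta^TV\theta)$ is the terminal value of an exponential local martingale, which is bounded by (5). Its mean given $\mathcal F_0$ is thus $1$, and
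$$E\big[e^{i\theta^T(\xi+\eta)}\mid\mathcal F_0\big]=E\big[e^{i\theta^T\xi-\frac12\theta^T(\Gamma-V)\theta}\mid\mathcal F_0\big]=e^{-\frac12\theta^T\Gamma\theta}.$$
Hence $\xi+\eta$ is independent of $\mathbf S$. ∎

Our next result bounds the error of the two mechanisms. Write
$$\Psi=\min\{mn,\ (m^2K)^{1/3},\ K\}.$$

**Theorem 2.** *For every prior and every list of $m$ queries:*

*(a) $\mathcal M_1$ has $\Delta\le C\big(\sum_\omega|\phi_\omega|\big)^2K^{1/3}$. When $m=1$, it has $\Delta\le CK^{1/3}$.*

*(b) Some mechanism of the form $\mathcal M_2$ has $\Delta\le CL^6\,\Psi$.*

The proofs are in Appendices A and B.

### B. Lower Bound on $\Delta$

We next bound the error of an arbitrary mechanism in terms of the fluctuations of the clock. For a symmetric matrix $W$, let $\|W\|_*$ be the sum of the absolute values of its eigenvalues. Define
$$w_T=\frac1m\,E\Big\|\sum_{k=1}^T\big(\Sigma(S_k)-\bar\Sigma\big)\Big\|_* .$$

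**Theorem 3.** *Let $T\le K$ be a positive multiple of $\ell$, and let $J=\lfloor K/T\rfloor$. Every continual mechanism satisfying (1) has*
$$\Delta\ \ge\ \min\Big\{\frac{w_T}{32},\ \frac{J\,w_T^2}{16\,T}\Big\}.$$

The proof is in Appendix C. Informally, each block of $T$ users has a surplus or deficit of variance that must be hidden. If the error is too small to absorb it, the mechanism must rescale that block. A continual mechanism cannot undo the rescaling later, so the corrections from all $J$ blocks accumulate in the last report.

### C. Optimal Excess Error

Together, these bounds give our main result.

**Theorem 4.** *For all $K$ and $m$, and all $n$ dividing $K$,*
$$c\,\Psi\ \le\ \sup\Delta^*\ \le\ CL^6\,\Psi,$$
*where the supremum is over genome lengths, sensitive sets, priors and lists of $m$ count queries. For $m\ge2$, the lower bound holds on an instance with $\nu=0$, where $\Delta$ is the total mean squared error.*

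For a fixed instance, we can remove the logarithms and say exactly when the cube root appears.

**Theorem 5.** *Fix the prior and the queries. Let $n=K$ and $K\to\infty$.*

*(a) If $\Sigma(S_1)$ is not almost surely constant, then $\Delta^*=\Theta(K^{1/3})$.*

*(b) If it is almost surely constant, then $\Delta^*=O(K^{2/7}\log^4K)$.*

Both theorems are proved in Appendix D.

**Remark 1.** For one query, $\Sigma(s)=p(s)(1-p(s))$. Case (a) then applies unless all values of $p(S_1)$ lie in a set of the form $\{p,1-p\}$.

**Remark 2.** The model in [1] also mentions a weaker constraint, under which the output is independent of each $S_k$ separately. In case (a), imposing only this on the sequence of reports still forces $\Delta=\Omega(K^{1/3}/\sqrt{\log K})$. See Appendix C.

### D. Comparison with Batch and Local Release

**Theorem 6.** *Fix the prior and the queries, and let $n=K$. Some batch mechanism satisfies (1) and has $\Delta=O(\log^2K)$.*

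The proof is in Appendix E.

**Illustrative Example.** Let $N=4$ and $\mathcal S=\{1,2\}$, with $X_1,X_2$ independent and uniform on $\{A,T\}$. An independent fair coin decides whether $(X_3,X_4)$ copies $(X_1,X_2)$ or complements both letters. The two queries are "$X_3=A$" and "$X_4=A$".

Each answer is independent of the sensitive pair. So $\nu=0$, and either running count alone could be published exactly. However, the two answers differ precisely when $X_1\ne X_2$, so publishing both exactly would reveal one sensitive bit of every user.

In the local model, each user independently sends a message $U$ that is independent of that user's sensitive pair. For the user's two answers $a,a'$, the bit $|a-a'|$ is still fair given $U$. Hence
$$\operatorname{Var}(a\mid U)+\operatorname{Var}(a'\mid U)\ge\tfrac12\operatorname{Var}(a-a'\mid U)\ge\tfrac12\operatorname{Var}(|a-a'|\mid U)=\tfrac18 .$$
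Conditional variances add over users, so every estimate of $A_K$ has mean squared error at least $K/16$ per query. Reporting the prior mean gives $K/4$. With Theorems 5 and 6, we obtain:

| Model, with $n=K$ | Optimal mean squared error at the worst time |
|---|---|
| Local | $\Theta(K)$ |
| Central, continual | $\Theta(K^{1/3})$ |
| Central, batch | $O(\log^2K)$ |

## V. Conclusion

For i.i.d. users with a known prior and queries fixed in advance, we determined the worst-case cost of publishing counts repeatedly with perfect privacy, up to logarithmic factors. For a fixed instance, a trusted server can report after every enrollment and stay within $O(K^{1/3})$ of the error floor for a single report. This order is optimal whenever the conditional covariance depends on the secret.

We have not determined the logarithmic factor in Theorem 4 or the exact rate in Theorem 5(b). Our mechanisms use exact samples of Brownian paths, and we make no claim about their running time.

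## Appendix A: Proof of Theorem 2(a)

Fix a node and drop $\omega$ from the notation. Let $\tilde N_t$ denote the value of $\tilde N$ after user $t$. Optional stopping, the Itô isometry and $|\sqrt{1+\gamma}-1|\le|\gamma|$ give
$$E\big(\tilde N_t-\beta(\sigma^2t)\big)^2=Ex_t-4,\qquad E(\tilde N_t-N_t)^2\le\sum_{k\le t}\big(\sigma^2E\gamma_k^2+Ef_k\big). \tag{6}$$
The $Q_k$ are i.i.d., and (3) gives $\sigma^2\le1/4$, $EQ_k^2\le\sigma^2/2$ and $EQ_k^3\le1$.

*The buffer level.* If $x_{k-1}>8r$, then $f_k=0$ and $\delta_k\le\delta'_k:=(1-\frac1{2r})Q_k-\sigma^2$. Considering the last $k\le t$ with $x_{k-1}\le8r$, we get
$$x_t\le8r+2\max_{k\le K}Q_k+\max_{0\le j\le t}\sum_{j<k\le t}\delta'_k .$$
We have $E\max_kQ_k\le(K\,EQ_1^3)^{1/3}\le r$. Kingman's inequality [17] states that a random walk whose i.i.d. steps have mean $-\mu<0$ and variance $v$ has expected maximum at most $v/(2\mu)$. Here $\mu=\sigma^2/(2r)$ and $v\le\sigma^2/2$. Reversing time, the last term has mean at most $r/2$. Thus $Ex_t\le11r$.

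*The corrections.* Given $Q_1,\dots,Q_{k-1}$, the variable $\delta_k$ has mean $\sigma^2\gamma_k$ and second moment at most $4EQ_k^2+\sigma^4\le3\sigma^2$. Also $\delta_k\ge-1/4$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $x_k=4$ whenever $f_k>0$,
$$\log x_k-\log x_{k-1}\ \ge\ \frac{\delta_k}{x_{k-1}}-\frac{\delta_k^2}{x_{k-1}^2}+\frac{f_k}4 .$$
By (4), the first two terms together have conditional mean at least
$$\sigma^2\Big(\frac1{x_{k-1}^2}-\frac1{r\,x_{k-1}}\Big)\ \ge\ \frac{\sigma^2}2\Big(\frac1{x_{k-1}^2}-\frac1{r^2}\Big).$$
Summing over $k\le t$ and using $K/r^2=r$, we obtain
$$\frac{\sigma^2}2\sum_{k\le t}Ex_{k-1}^{-2}+\frac14\sum_{k\le t}Ef_k\ \le\ E\log x_t+r\ \le\ 12r .$$
Since $\gamma_k^2\le16x_{k-1}^{-2}+r^{-2}$, both quantities in (6) are at most $Cr$. Hence $E(\beta(\sigma^2t)-N_t)^2\le CK^{1/3}$.

Minkowski's inequality over the nodes gives the first claim. When $m=1$, the bracket of $Z$ satisfies (3) with $\kappa=1/4$, so the same argument applies to $Z$ directly. ∎

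## Appendix B: Proof of Theorem 2(b)

If $m>K$, the report $Y_t=tEa_1$ has $\Delta\le K/4=\Psi/4$. Assume from now on that $m\le K$.

Let $M$ be a continuous $\mathbb R^m$-valued martingale on $[0,K]$ with $M_0=0$. For $b\ge1$, call $M$ *$b$-regular* if the matrices $Q_k=\langle M\rangle_k-\langle M\rangle_{k-1}$ are independent and satisfy
$$EQ_k=I,\qquad Ee^{\|Q_k\|/b}\le4 .$$
Put $\lambda=\lceil C_0bL^2\rceil$, where $C_0$ is a large absolute constant. We first treat regular martingales, and then decompose $Z$ into such martingales.

### A. Controlling the clock

**Lemma 1.** *Let $M$ be $b$-regular with $\lambda\le K$. Cover $[0,K]$ by $\chi$ consecutive stages, the last of which may extend past $K$. Suppose that their lengths are integers $T_i\ge64\lambda$ with $T_{i-1}\le4T_i$. Then there is a stochastic integral $M'$ of $M$ and an auxiliary Brownian motion, with integrands determined by their past, such that:*

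*(i) almost surely, $D_u:=\langle M'\rangle_u-uI$ satisfies $\|D_u\|\le6\sqrt{\lambda T_i}$ throughout stage $i$;*

*(ii) $E(M'_t-M_t)(M'_t-M_t)^T\preceq C\lambda\chi I$ for all $t\le K$.*

*Proof.* Let stage $i$ start at $u_i$, and put $\rho_i=\sqrt{\lambda T_i}$, so that $8\lambda\le\rho_i\le T_i/8$. Let $\tau$ be the first time $u$ at which, in the current stage $i$,
$$\|\langle M\rangle_u-\langle M\rangle_{u_i}-(u-u_i)I\|=\rho_i .$$

We claim that $\Pr(\tau\le K)\le CK^{-8}$. Put $b'=10bL$ and $Q'_k=Q_k\mathbf 1\{\|Q_k\|\le b'\}$. Then $\Pr(Q_k'\ne Q_k)\le4K^{-10}$. Since $E\|Q_k\|^2\le8b^2$ and $b\le K$, Cauchy–Schwarz gives $\|EQ'_k-I\|\le6K^{-4}$.

We use the matrix Bernstein inequality [18]. For independent centered symmetric $m\times m$ matrices $U_k$ with $\|U_k\|\le b'$ and $\|\sum EU_k^2\|\le v$, it states that
$$\Pr\Big(\Big\|\sum U_k\Big\|\ge z\Big)\le2m\exp\Big(-\frac{z^2}{2v+2b'z/3}\Big).$$
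Apply it to each initial segment of each stage, with $U_k=Q'_k-EQ'_k$, $v=b'T_i$ and $z=\rho_i/2$. The bound is at most $2m\,e^{-\lambda/(12b')}\le2mK^{-10}$ when $C_0$ is large, and there are $K$ segments. Outside these events and the truncation events, the bias adds at most $6$ and a fractional user adds at most $b'$. Since $6+b'<\rho_i/2$, the claim follows.

Let $\tilde M$ follow $M$ until $\tau$, and an independent standard Brownian motion afterwards. Then
$$F_u:=\langle\tilde M\rangle_u-\langle\tilde M\rangle_{u_i}-(u-u_i)I$$
satisfies $\|F_u\|\le\rho_i$ throughout stage $i$, almost surely. Moreover $\langle\tilde M-M\rangle_K\preceq(KI+\langle M\rangle_K)\mathbf 1\{\tau\le K\}$. By Cauchy–Schwarz and the claim, its mean is $\preceq CI$.

In stage $i$, set $dM'=G_i\,d\tilde M$ with $G_i=(I-D_{u_i}/T_i)^{1/2}$. We show by induction that $\|D_{u_i}\|\le4\rho_i$, starting from $D_0=0$. This bound gives $\|D_{u_i}\|\le T_i/2$, so $G_i$ exists and $\|G_i\|^2\le2$. Within the stage,
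$$D_u=\Big(1-\frac{u-u_i}{T_i}\Big)D_{u_i}+G_iF_uG_i .$$
Thus $\|D_u\|\le6\rho_i$, and at the end of the stage $\|D_{u_{i+1}}\|\le2\rho_i\le4\rho_{i+1}$. This proves (i).

Finally, stage $i$ adds at most $\|G_i-I\|^2(T_i+\rho_i)I\preceq32\lambda I$ to $\langle M'-\tilde M\rangle$. This proves (ii). ∎

### B. Releasing a regular martingale

**Lemma 2.** *For a $b$-regular $M$, there is an output $y$ of the form $\mathcal M_2$ such that, at every report time,*
$$E(y_t-M_t)(y_t-M_t)^T\preceq CL^3\min\{bn,\ (b^2K)^{1/3}\}\,I .$$
*The matrix $\Gamma$ and the linear functions defining $y$ depend only on $K,m,n,b$.*

*Proof.* It suffices to achieve each of the bounds $CL\lambda n\,I$ and $CL(\lambda^2K)^{1/3}I$. If $\lambda>K$, the output $y=0$ achieves both. Assume $\lambda\le K$.

*Few reports.* If $\ell<64\lambda$, then $y=0$ achieves the first bound. Otherwise, split each reporting period into stages as follows. While its remaining length $R$ is at least $256\lambda$, cut off a stage of length $\lceil R/2\rceil$. What remains is the last stage. These stages satisfy the hypotheses of Lemma 1 with $\chi\le CnL$, and $\|D_t\|\le96\lambda$ at every report time.

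Take $\xi_j=M'_{j\ell}-M'_{(j-1)\ell}$. Then $V$ is block diagonal, with blocks within $192\lambda$ of $\ell I$. So (5) holds with $\Gamma=(\ell+192\lambda)I$. Output $y_{j\ell}=\sum_{i\le j}(\xi_i+\eta_i)$. The pads are conditionally independent, and their sum has covariance $\preceq384\lambda nI$. With Lemma 1(ii), this gives the first bound.

*Many reports.* Use stages of equal length $T=\lceil64(\lambda K^2)^{1/3}\rceil$, and put $r=\lceil24\sqrt{\lambda T}\rceil$. Then $\|D_u\|\le r/4$ at all times, and both $r$ and $\lambda\chi$ are at most $C(\lambda^2K)^{1/3}$.

Let $q=\lceil\log_2(2K)\rceil$ and $t_j=jqr$ for $j\ge0$. Split each *epoch* $[t_j,t_{j+1}]\subseteq[0,K]$ into $q$ intervals of length $r$. Let $\mu_i$ be the increment of $M'$ on the $i$-th interval, and let $V_i$ be the bracket accumulated there. Then $\|V_i-rI\|\le r/2$. Define
$$R_0=-D_{t_j},\qquad R_i=R_{i-1}\Big(I-\frac{V_i}r\Big),\qquad \zeta_j=\frac1r\sum_{i=1}^qR_{i-1}\mu_i,\qquad \xi_j=M'_{t_j}+\zeta_j .$$
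Each $R_{i-1}$ is known at the start of interval $i$, so $\xi_j$ is a stochastic integral ending at $\tau_j=t_{j+1}$. The purpose of $\zeta_j$ is to cancel $D_{t_j}$ in the cross-variation of $\xi_j$ with all later outputs.

Since $\|R_i\|\le2^{-i}r/4$, we have
$$\|\langle\zeta_j\rangle\|\le\frac r8,\qquad \langle\zeta_j,M'\rangle=\frac1r\sum_{i=1}^qR_{i-1}V_i=R_0-R_q,\qquad \|R_q\|\le\frac r{8K}.$$
Different $\zeta_j$ use disjoint time intervals. Therefore, for $l>j$ and with $R_q$ taken from epoch $j$,
$$\langle\xi_j,\xi_l\rangle=t_jI+D_{t_j}+R_0-R_q=t_jI-R_q,\qquad \|\langle\xi_j\rangle-t_jI\|\le\frac{3r}8 .$$

Let $\Gamma_0$ be the block matrix with blocks $\min(t_j,t_l)I$. There are at most $K$ epochs, so summing block norms along each row gives $\|V-\Gamma_0\|\le r$. Hence (5) holds with $\Gamma=\Gamma_0+rI$, and the pad has covariance $\preceq2rI$.

At time $t$, output $\xi_j+\eta_j$ for the last completed epoch $j$. Then $t-t_j\le2qr$, and
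$$y_t-M_t=\zeta_j+\eta_j-(M'_t-M'_{t_j})+(M'_t-M_t).$$
Each term has second moment $\preceq CL(\lambda^2K)^{1/3}I$. Before the first epoch ends, output $0$, whose error is $tI\preceq qrI$. This gives the second bound. ∎

### C. Decomposition into regular layers

Give node $\omega$ the weight $\sigma_\omega^2|\phi_\omega|^2$. The total weight is $\operatorname{tr}\bar\Sigma\le m/4$. For a set $\mathcal A$ of nodes, put
$$\Lambda(\mathcal A)=\frac IK+\sum_{\omega\in\mathcal A}\sigma_\omega^2\phi_\omega\phi_\omega^T .$$

We construct disjoint layers $\mathcal A_h$ for $0\le h<H=\lceil\log_2K\rceil$. Suppose that the unassigned nodes have weight at most $m2^{-h}$, as is true for $h=0$. Start with $\mathcal A$ equal to this set, and put $\vartheta_h=2^{h+1}L$. While some $\omega\in\mathcal A$ satisfies
$$\phi_\omega^T\Lambda(\mathcal A)^{-1}\phi_\omega>\vartheta_h|\phi_\omega|^2,$$
delete it from $\mathcal A$. Let $\mathcal A_h$ be the final set.

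A deletion multiplies $\det\Lambda(\mathcal A)$ by
$$1-\sigma_\omega^2\phi_\omega^T\Lambda(\mathcal A)^{-1}\phi_\omega\ \le\ \exp(-\vartheta_h\sigma_\omega^2|\phi_\omega|^2).$$
The determinant starts at no more than $(1+1/K)^m$, by the arithmetic–geometric mean inequality, and never falls below $K^{-m}$. So the deleted weight is at most $mL/\vartheta_h=m2^{-h-1}$, and the construction continues. The nodes left unassigned at the end have weight at most $m/K$.

Write $\Lambda_h=\Lambda(\mathcal A_h)$, so that $\operatorname{tr}\Lambda_h\le2m2^{-h}$. With independent standard Brownian motions $B^h$ in $\mathbb R^m$, define
$$M^h=\Lambda_h^{-1/2}\Big(\sum_{\omega\in\mathcal A_h}\phi_\omega N^\omega+K^{-1/2}B^h\Big).$$
Its brackets over single users are i.i.d. with mean $I$. By the stopping rule for deletions, each has norm at most $1+\vartheta_hQ$, where $Q$ is the trace of the bracket of $Z$ over that user. By (3), $M^h$ is $b_h$-regular with $b_h=\vartheta_hm$.

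Apply Lemma 2 to each $M^h$, with independent auxiliary randomness, and set $y_t=\sum_h\Lambda_h^{1/2}y^h_t$. Different layers have zero cross-variation. So the combined $V$ and $\Gamma$ are block diagonal across layers, and the combined mechanism has the form $\mathcal M_2$. Moreover,
$$E\big|\Lambda_h^{1/2}(y^h_t-M^h_t)\big|^2\le Cm2^{-h}L^3\min\{b_hn,\ (b_h^2K)^{1/3}\}\le CmL^4\Psi .$$
The added Brownian motions have total mean square at most $mH$, and the unassigned nodes contribute at most $m$. Since $H\le CL$, Minkowski's inequality gives $E|y_t-Z_t|^2\le CmL^6\Psi$. ∎

## Appendix C: Proof of Theorem 3 and Remark 2

Assume $\Delta<\infty$, and set $y_0=e_0=0$. For $1\le j\le J$, define
$$W_j=\sum_{k=(j-1)T+1}^{jT}\big(\Sigma(S_k)-\bar\Sigma\big),\qquad H_j=\operatorname{sgn}W_j-E\operatorname{sgn}W_j,\qquad z_j=Z_{jT}-Z_{(j-1)T},$$
where the sign function acts on eigenvalues. The matrix $H_j$ is a symmetric, mean-zero function of $\mathbf S$, with $\|H_j\|\le2$ and $E\operatorname{tr}(H_jW_j)=mw_T$.

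Let $t$ be zero or a report time. Privacy gives
$$E\big[(y_K-y_t)^TH_j(y_K-y_t)\big]=0. \tag{7}$$
The mechanism is continual, so $Z_K-Z_t$ has mean zero given $(\mathbf S,e_t)$. Hence $E[(Z_K-Z_t)^TH_je_t]=0$. Substituting $y=Z+e$ in (7) now yields
$$0=E\operatorname{tr}\Big(H_j\sum_{k>t}\Sigma(S_k)\Big)+2E\big[e_K^TH_j(Z_K-Z_t)\big]+E\big[(e_K-e_t)^TH_j(e_K-e_t)\big]. \tag{8}$$
The last term has absolute value at most $8m\Delta$. Subtract (8) at $t=jT$ from (8) at $t=(j-1)T$, and sum over $j$. This gives
$$Jmw_T\le2\,\Big|E\Big[e_K^T\sum_jH_jz_j\Big]\Big|+16Jm\Delta .$$

Given $\mathbf S$, the $z_j$ are independent and centered. So
$$E\Big|\sum_jH_jz_j\Big|^2\le4JT\operatorname{tr}\bar\Sigma\le JTm .$$
By Cauchy–Schwarz, $w_T\le2\sqrt{\Delta T/J}+16\Delta$. One of the two terms is at least $w_T/2$, which proves Theorem 3. ∎

*Proof of Remark 2.* Identity (2) still holds, because $P_t$ is a sum of centered functions of single $S_k$. Clipping the reports to $[0,K]^m$ preserves privacy and does not increase the error. We may thus assume $|e_t|=O(K)$.

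Repeat the argument with $H_j=W_j$. This is also a sum of centered functions of single $S_k$, so (7) holds. Now $E\operatorname{tr}W_j^2=\Theta(T)$ and $E|\sum_jW_jz_j|^2=O(JT^2)$. By Hoeffding's inequality, $\|W_j\|=O(\sqrt{T\log K})$ outside an event of probability $K^{-3}$. The last term of (8) is therefore $O(\Delta\sqrt{T\log K}+1)$. We obtain
$$T=O\big(T\sqrt{\Delta/J}+\Delta\sqrt{T\log K}+1\big).$$
Taking $T=\lceil K^{2/3}\rceil$ proves the claim. ∎

## Appendix D: Proof of Theorems 4 and 5

Let $U_k=\Sigma(S_k)-\bar\Sigma$ and $W=\sum_{k\le T}U_k$. Then $E\operatorname{tr}W^2=T\,E\operatorname{tr}U_1^2$. Expanding the fourth power and using $\operatorname{tr}(U_1U_2U_1U_2)\le\operatorname{tr}(U_1^2U_2^2)$ gives
$$E\operatorname{tr}W^4\le T\,E\operatorname{tr}U_1^4+3T^2\operatorname{tr}\big((EU_1^2)^2\big).$$
Hölder's inequality gives
$$m\,w_T\ge\frac{(E\operatorname{tr}W^2)^{3/2}}{(E\operatorname{tr}W^4)^{1/2}}. \tag{9}$$
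In particular, $w_T=\Omega(\sqrt T)$ for all $T\ge1$ on any fixed instance with nonconstant $\Sigma(S_1)$.

### A. Proof of Theorem 4

The upper bound is Theorem 2(b). For the lower bound with $m\ge2$, let locations $1,\dots,m$ be sensitive, independent and uniform on $\{A,T\}$. An independent fair coin decides whether locations $m+1,\dots,2m$ copy them or complement all of them. Query $j$ asks whether $X_{m+j}=A$.

Encode $s$ as a vector in $\{\pm1\}^m$. Then $p(s)$ is constant, so $\nu=0$. Also $\Sigma(s)=ss^T/4$, so $4U_1=S_1S_1^T-I$. It follows that $E(4U_1)^2=(m-1)I$ and $\operatorname{tr}(4U_1)^4\le m^4$. By (9),
$$w_T\ge\frac{c\,T\sqrt m}{\sqrt{m+3T}}\ge c\min\{T,\sqrt{mT}\}.$$
For $m=1$, the same bound holds when $p(S_1)$ is uniform on $\{0,1/2\}$.

If $m\ge K$, Theorem 3 with $T=K$ gives $\Delta\ge cK$.

Otherwise, put $T_0=(mK^2)^{1/3}\in[m,K]$, and let $T$ be the least multiple of $\ell$ with $T\ge T_0$. Then $T\le K$, $T\le2\max\{T_0,\ell\}$ and $J\ge K/(2T)$. Theorem 3 gives
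$$\Delta\ge c\min\{\sqrt{mT},\ mK/T\}\ge c\min\{(m^2K)^{1/3},\ mn\}. \qquad∎$$

### B. Proof of Theorem 5

Part (a) follows from Theorem 2(a), and from Theorem 3 with $T=\lceil K^{2/3}\rceil$ and $w_T=\Omega(\sqrt T)$.

For (b), we have $\Sigma(s)=\bar\Sigma$ for every $s$ with $\pi_s:=\Pr(S_1=s)>0$. If $\bar\Sigma=0$, then $Z=0$ and there is nothing to prove. Otherwise we work in the range of $\bar\Sigma$, which contains $Z$.

Divide the users into consecutive groups of size $g=\lceil K^{2/7}\rceil$. Set quotas $q_s=\lfloor\pi_sg-2\sqrt{g\log K}\rfloor$, which are positive for large $K$. Put $g'=g-\sum_sq_s=O(\sqrt{g\log K})$. When a group is complete, the server proceeds as follows.

- If every value $s$ meets its quota, the *core sum* is the sum of $d_k$ over the first $q_s$ users of each value $s$. The other $g'$ users are the *surplus*.
- Otherwise, the server draws a synthetic core sum with the same law, and takes the first $g'$ users as the surplus. By Hoeffding's inequality, this case has probability $O(K^{-8})$.

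Given $\mathbf S$, the core sums are i.i.d. with a law that does not depend on $\mathbf S$. They are also conditionally independent of the surplus users' data.

There are $K'=g'\lfloor K/g\rfloor=O(K^{6/7}\sqrt{\log K})$ surplus users. Concatenate their pieces of $Z$ and multiply by $\bar\Sigma^{-1/2}$. Given $\mathbf S$, the brackets of these pieces are independent, and they have mean $I$ because $\Sigma(s)=\bar\Sigma$. By (3), this martingale is $b$-regular with $b=O(1)$. Apply Lemma 2 and Theorem 1 conditionally on $\mathbf S$, with horizon $K'$ and a report after every surplus user. The output has a fixed law, and its squared error is $O(K'^{1/3}\log^3K)$.

Let $y_t$ be the sum of the core sums of the completed groups, plus $\bar\Sigma^{1/2}$ times this output. The mechanism is continual and satisfies (1). The incomplete group contributes $O(g)$ to the error, and the groups that miss a quota contribute $O(1)$. The total is $O(K^{2/7}\log^4K)$. ∎

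## Appendix E: Proof of Theorem 6

By appending synthetic users, we may assume that $K$ is a power of two. For each $s$, list the $d_k$ with $S_k=s$ in order, and extend the list to length $K$ with synthetic draws. Each list is i.i.d., and the lists are independent of one another and of $\mathbf S$.

We use Zaitsev's multivariate Komlós–Major–Tusnády theorem [19]. It implies that the first $K$ partial sums of bounded, centered i.i.d. vectors can be coupled with a Brownian motion of the same covariance so that the maximal difference has mean square $O(\log^2K)$. Apply it to each list. This gives independent standard Brownian motions $B^s$, jointly independent of $\mathbf S$, such that
$$E\Big|Z_t-\sum_s\Sigma(s)^{1/2}B^s(k_s(t))\Big|^2=O(\log^2K),\qquad k_s(t)=\#\{k\le t:S_k=s\}. \tag{10}$$

Fix $s$ and one coordinate of $B^s$, and let $\pi=\Pr(S_1=s)$. For a dyadic interval $I$ of users, let $k_I$ be the number with value $s$, and let $x_I$ be the increment of this coordinate of $B^s(k_s(\cdot))$ over $I$. Write $I',I''$ for the halves of $I$. Given $\mathbf S$, the Brownian bridge construction gives
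$$x_{[1,K]}=\sqrt{k_{[1,K]}}\;g_0,\qquad x_{I'}=\frac{k_{I'}}{k_I}x_I+\sqrt{\frac{k_{I'}k_{I''}}{k_I}}\;g_I,\qquad x_{I''}=x_I-x_{I'},$$
where the $g$'s are i.i.d. standard Gaussians. When the coefficient of a $g$ vanishes, the server draws that $g$ afresh. When $k_I=0$, the two coefficients are read as $1/2$ and $0$. The collection of all $g$'s, over all $s$ and all coordinates, is thus independent of $\mathbf S$.

Define $\bar x_I$ by the same recursion, with the same $g$'s and with each $k_I$ replaced by $\pi|I|$. The $\bar x_I$ are jointly independent of $\mathbf S$. The binomial and hypergeometric variances give
$$E\big(\sqrt{k_I}-\sqrt{\pi|I|}\big)^2\le1,\qquad E\big[(k_{I'}-k_{I''})^2\mid k_I\big]\le k_I .$$
Also $4k_{I'}k_{I''}=k_I^2-(k_{I'}-k_{I''})^2$. It follows that each of
$$\Big(\frac{k_{I'}}{k_I}-\frac12\Big)x_I,\qquad \sqrt{\frac{k_{I'}k_{I''}}{k_I}}-\frac{\sqrt{k_I}}2,\qquad \frac{\sqrt{k_I}-\sqrt{\pi|I|}}2$$
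has $L^2$ norm at most $1/2$. Therefore
$$\|x_{I'}-\bar x_{I'}\|_{L^2}\le\tfrac12\|x_I-\bar x_I\|_{L^2}+\tfrac32,$$
and the same holds for $I''$. The error at the root is at most $1$, so the error on every dyadic interval is at most $3$.

Each prefix $[1,t]$ is a disjoint union of at most $1+\log_2K$ dyadic intervals. Define $y_t$ by replacing each coordinate of $B^s(k_s(t))$ in the sum in (10) with the sum of the corresponding $\bar x_I$. These reports satisfy (1), and $E|y_t-Z_t|^2=O(\log^2K)$. ∎
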